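Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# On Variational Inequalities That Are Locally Quasimonotone along Lines

**Abstract** Aussel and Hadjisavvas proved that a coercive variational inequality has a strong solution, under a weak compactness condition, if its operator is quasimonotone and locally upper sign-continuous. We show that, if the feasible set is separable and the operator has a Borel selection, quasimonotonicity is needed only near each point of each line, with no uniformity in the point or the line. Neither additional assumption is needed if the operator is locally quasimonotone, or is w\*-upper semicontinuous on polytopes with convex w\*-compact values. For a convex-valued operator, it suffices to impose the monotonicity and continuity conditions on submaps defined on weak neighborhoods. The Borel selection cannot be omitted in $\ell^2$ nor, under the continuum hypothesis, in $\mathbb R^3$.

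**Key Words:** Variational inequalities, local quasimonotonicity, upper sign-continuity, Baire category, existence results.

## 1 Introduction and Definitions

Let $X$ be a real Banach space with dual $X^*$, let $K\subseteq X$ be convex and let $T:K\to2^{X^*}$. A point $x\in K$ is a *strong solution* of the Stampacchia variational inequality if

$$\exists\,x^*\in T(x):\ \forall\,y\in K,\quad\langle x^*,y-x\rangle\ge0.\tag{1}$$

We write $S_{str}(T,K)$ for the set of these points. Aussel and Hadjisavvas (Ref. 1, Theorem 2.1) proved that it is nonempty when $T$ is quasimonotone and locally upper sign-continuous, under coercivity and weak compactness conditions. Related work treats the coercivity condition (Ref. 2), more general models (Ref. 3), relaxed quasimonotonicity (Refs. 4-5) and moving constraints (Ref. 6). The monotonicity assumptions in these papers compare the values of $T$ at arbitrary pairs of points.

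One may ask whether nearby points suffice. Local and global monotonicity agree for continuous maps on convex sets (Ref. 7), but local and global quasimonotonicity differ already on $\mathbb R$ (Ref. 8). The closest positive result known to us is the criterion of Crouzeix and Ferland (Ref. 9). It implies that a locally quasimonotone $C^1$ map without zeros, on an open convex subset of $\mathbb R^n$, is quasimonotone. In the setting of Ref. 1 there are no derivatives, strict inequalities need not survive perturbation, and $K$ may have no interior.

In this note we keep that setting and assume quasimonotonicity only on a small interval around each point of each line. We prove existence when $K$ is separable and $T$ has a Borel selection, and we show that the statement is false without the selection. Our theorem also covers two classes of operators on nonseparable sets, so that it contains the theorem of Ref. 1. It applies as well to convex-valued operators that merely contain suitable submaps on weak neighborhoods.

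A pair $(p,q)$ of points of $K$ will be called *reversed* if there are $p^*\in T(p)$ and $q^*\in T(q)$ with

$$\langle p^*,q-p\rangle>0\quad\text{and}\quad\langle q^*,p-q\rangle>0.\tag{2}$$

Thus $T$ is *quasimonotone* on a set exactly when that set contains no reversed pair. We call $T$ *locally quasimonotone* if it is quasimonotone on a relative norm neighborhood of each point of $K$. We call it *locally quasimonotone along lines* if, for every line $L$ and every $x\in K\cap L$, it is quasimonotone on a neighborhood of $x$ in $K\cap L$.

A *Borel selection* of $T$ is a map $\tau:K\to X^*$ with $\tau(x)\in T(x)$, such that $x\mapsto\langle\tau(x),y-x\rangle$ is a Borel function on $K$ for each $y\in K$. We call $T$ *transversally quasimonotone* if it has a Borel selection $\tau$ such that, for every reversed pair $(p,q)$,

$$\{t\in\,]0,1[\,:\ \langle\tau(p+t(q-p)),q-p\rangle=0\}\ \text{ is nonmeager in }\mathbb R.\tag{3}$$

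Following Refs. 10 and 1, an operator $S$ with nonempty values on a convex set is *upper sign-continuous* if, for all $x,y$ in that set,

$$\Big(\forall\,t\in\,]0,1[,\ \inf_{w^*\in S(x+t(y-x))}\langle w^*,y-x\rangle\ge0\Big)\Longrightarrow\sup_{x^*\in S(x)}\langle x^*,y-x\rangle\ge0.$$

A *submap* of $T$ is an operator whose graph lies in that of $T$. We say that $T$ is *locally upper sign-continuous* if each $x\in K$ has a convex neighborhood $V_x$ such that $T$ has an upper sign-continuous submap $S_x$ on $K\cap V_x$ with nonempty, convex, w\*-compact values. This is the continuity assumption of Ref. 1.

Finally, $T$ is *admissible* if it is locally upper sign-continuous and satisfies one of the following conditions:

- **(H1)** $K$ is separable and $T$ is transversally quasimonotone.
- **(H2)** $T$ is locally quasimonotone along lines, has convex w\*-compact values, and is w\*-upper semicontinuous on each polytope contained in $K$.
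- **(H3)** $T$ is locally quasimonotone.

Admissibility is preserved under restriction to a convex subset. Condition (H1) is the main case. By Lemma 2.1(i) below, it holds whenever $K$ is separable and $T$ is locally quasimonotone along lines and has a Borel selection.

## 2 Existence Result

For $x\in K$ put

$$P(x)=\{w\in K:\ \exists\,w^*\in T(w),\ \langle w^*,x-w\rangle>0\}.$$

The points $x$ with $x\notin\overline{P(x)}$ are the local Minty solutions of Ref. 1. Part (ii) of our first lemma is a reformulation of Lemma 2.1 of that paper.

**Lemma 2.1** Let $K$ be convex and $T:K\to2^{X^*}$.

(i) If $T$ is locally quasimonotone along lines and $(p,q)$ is reversed, then $[p,q]$ contains a nondegenerate segment on which all elements of $T$ vanish at $q-p$. Hence every selection of $T$ satisfies (3).

(ii) If $T$ is locally upper sign-continuous and $x\in K\setminus S_{str}(T,K)$, then

$$D(x)=\Big\{y\in K:\ \max_{x^*\in S_x(x)}\langle x^*,y-x\rangle<0\Big\}$$

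is nonempty and open in $K$. For each $y\in D(x)$ there are arbitrarily small $t>0$ with $x+t(y-x)\in P(x)$. In particular, $x\in\overline{P(x)}$.

**Proof.** (i) Otherwise, the points $z$ having some $z^*\in T(z)$ with $\langle z^*,q-p\rangle\ne0$ are dense in $[p,q]$. Take one in the middle third. According to the sign, $(z,q)$ or $(p,z)$ is reversed. Iteration gives nested segments with reversed endpoints that shrink to a point, contrary to the assumption.

(ii) The set $S_x(x)$ is norm bounded, so $D(x)$ is open in $K$. If $D(x)$ were empty, Sion's minimax theorem would give an element of $S_x(x)$ satisfying (1). The remaining assertion follows from the upper sign-continuity of $S_x$, applied to $x$ and $x+s(y-x)$ for small $s>0$. □

The next lemma is the main step. A property holds for *generic* points of an open set if it holds outside a meager subset. We use two facts about a separable Banach space $X$ (Ref. 11, Section 8). First, a nonmeager Borel set is comeager in some nonempty open set. Second, if $M\subseteq X$ is meager and $a\in X$, then

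$$\{t>0:\ a+t(y-a)\in M\}\ \text{ is meager for generic }y\in X.\tag{4}$$

Indeed, $(y,t)\mapsto(a+t(y-a),t)$ is a homeomorphism of $X\times\,]0,\infty[$, so the preimage of $M\times\,]0,\infty[$ is meager. By the Kuratowski–Ulam theorem, its generic section is meager.

**Lemma 2.2** Let $X$ be separable and let $K$ be convex with nonempty interior $\Omega$. Let $T$ be transversally quasimonotone, with a selection $\tau$ that is nowhere zero. Suppose that for each $x\in K$ there is a nonempty open set $D\subseteq\Omega$ such that $]x,y]$ meets $P(x)$ for every $y\in D$. Then $T$ is quasimonotone on $K$.

**Proof.** For $a\in K$ put

$$Z(a)=\{u\in\Omega:\langle\tau(u),a-u\rangle=0\},\qquad R(a)=\{u\in\Omega:(a,u)\text{ is reversed}\}.$$

Since $]a,y]\subseteq\Omega$ for $y\in\Omega$, condition (3) gives

$$y\in R(a)\ \Longrightarrow\ \{t\in\,]0,1[\,:a+t(y-a)\in Z(a)\}\text{ is nonmeager}.\tag{5}$$

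Call $a$ *regular* if $Z(a)$ is meager. By (4) and (5), $R(a)$ is meager whenever $a$ is regular.

*Step 1. Given $x\in K$, for generic $y\in\Omega$ all points of $]x,y]$ are regular.*

Let $O$ run through a countable base of nonempty open subsets of $\Omega$, and put

$$F_O=\{a\in K:\ O\setminus Z(a)\text{ is meager}\}.$$

The sets $Z(a)$ are Borel, so every irregular point lies in some $F_O$. Suppose $F_O\neq\emptyset$ and choose a dense sequence $(a_k)$ in it. The set $G=O\cap\bigcap_kZ(a_k)$ is comeager in $O$. For each $u\in G$, the nonconstant affine function $f_u=\langle\tau(u),\cdot-u\rangle$ vanishes at every $a_k$, hence on $F_O$.

Choose $u\in G$, and then $u'\in G$ with $f_u(u')\ne0$. Since $f_{u'}(u')=0$, the functions $f_u$ and $f_{u'}$ are linearly independent. Some nontrivial combination of them vanishes at $x$, and its zero set is a closed hyperplane containing both $x$ and $F_O$. If $y$ avoids these countably many hyperplanes, so does $]x,y]$.

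*Step 2. Let $x\in K$ and $\theta\in\,]0,1]$, and let $Y\subseteq\Omega$ be nonmeager. Suppose that for each $y\in Y$ there is $t_y\in[\theta,1]$ such that $w_y=x+t_y(y-x)$ is regular and belongs to $P(x)$. Then there is an open ball $B\subseteq\Omega$, with $B\cap Y$ nonmeager, such that $\langle\tau(u),x-u\rangle>0$ for generic $u$ in the open set*

$$\Gamma=\{x+s(y-x):\ y\in B,\ 0<s<\theta\}\subseteq\Omega.$$

Choose $w_y^*\in T(w_y)$ with $\langle w_y^*,x-y\rangle>0$. For some integer $k\ge1$, the set

$$Y_k=\{y\in Y:\ \langle w_y^*,x-y\rangle\ge\|w_y^*\|/k\}$$

is nonmeager. Apart from a nowhere dense part, $Y_k$ lies in $\Omega\cap\operatorname{int}\overline{Y_k}$, which is a countable union of open balls. For one of these balls $B$, the set $B\cap Y_k$ is nonmeager and dense in $B$. Take a sequence $(y_j)$ in $B\cap Y_k$ that is dense in $B$, and write $t_j,w_j,w_j^*$ for the associated data.

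Let $u=x+s(y-x)$, with $y\in B$ and $0<s<\theta$, lie outside the meager set $\bigcup_jR(w_j)$. Since $\tau(u)\ne0$, there is $j$ such that

$$\|y-y_j\|<(\theta-s)/k\quad\text{and}\quad\langle\tau(u),y-y_j\rangle<0.$$

We have

$$u-w_j=(t_j-s)(x-y_j)+s(y-y_j)=(t_j-s)(x-y)+t_j(y-y_j).$$

The first expression gives

$$\langle w_j^*,u-w_j\rangle\ge\|w_j^*\|\big((\theta-s)/k-\|y-y_j\|\big)>0.$$

As $(w_j,u)$ is not reversed, $\langle\tau(u),u-w_j\rangle\ge0$. The second expression then gives $\langle\tau(u),x-y\rangle>0$. Since $x-u=s(x-y)$, the claim follows.

*Step 3. The set $R(a)$ is meager for every $a\in K$.*

Otherwise, by Step 1, the regular points of $R(a)$ form a nonmeager set $Y\subseteq P(a)$. Apply Step 2 with $x=a$ and $\theta=t_y=1$. Then $Z(a)\cap\Gamma$ is meager. By (4), applied to this set, and by (5), a generic point of $B$ is not in $R(a)$. This is impossible, since $B\cap Y$ is nonmeager.

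*Step 4. There is no reversed pair.*

Suppose that (2) holds and let $m=(p+q)/2$. On an open neighborhood $U$ of $m$ we have $\langle p^*,u-p\rangle>0$ and $\langle q^*,u-q\rangle>0$. By Step 3, a generic $u\in U\cap\Omega$ satisfies $\langle\tau(u),p-u\rangle\le0$ and $\langle\tau(u),q-u\rangle\le0$. Hence

$$\langle\tau(u),m-u\rangle\le0\quad\text{for generic }u\in U\cap\Omega.\tag{6}$$

Let $D$ be the open set given by the assumption at $m$. By Step 1, for generic $y\in D$ there is $t_y\in\,]0,1]$ such that $m+t_y(y-m)$ is a regular point of $P(m)$. For some $\theta>0$, the points $y$ with $t_y\ge\theta$ form a nonmeager set. Apply Step 2 to this set, with $x=m$. The open set $\Gamma\cap U$ is nonempty, and $\langle\tau(u),m-u\rangle>0$ at its generic points. This contradicts (6). □

We can now prove an alternative that requires no compactness.

**Proposition 2.1** Let $K$ be a nonempty convex set that is relatively open in its closure, and let $T:K\to2^{X^*}$ be admissible. Then at least one of the following holds:

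(i) $T$ is quasimonotone on $K$;

(ii) $S_{str}(T,K)\ne\emptyset$.

**Proof.** Assume that $S_{str}(T,K)=\emptyset$ and fix $p,q\in K$. We show that $(p,q)$ is not reversed.

*Case (H1).* We first pass to a set with interior points. Let $(y_n)$ be dense in $K$, with $y_1=q$. Choose $r>0$ with $\overline K\cap\overline B(p,r)\subseteq K$, and numbers $\varepsilon_n>0$ with

$$\sum_n\varepsilon_n\le1,\qquad\sum_n\varepsilon_n\|y_n-p\|\le r.$$

Let $E$ be the separable Banach space of convergent real sequences, with the supremum norm. For $a\in E$ put

$$\Lambda a=\sum_na_n\varepsilon_n(y_n-p),\qquad Aa=p+\Lambda a.$$

The convex set $K'=A^{-1}(K)$ contains every $a\in E$ with all terms in $[0,1]$. Its interior $\Omega'$ is therefore nonempty and dense in $K'$. Moreover, $A(K')$ contains $p$ and every $y_n$, so $A(\Omega')$ is dense in $K$.

On $K'$ define $T'(a)=\Lambda^*T(Aa)$ and $\tau'(a)=\Lambda^*\tau(Aa)$. The identity $\langle\Lambda^*x^*,b-a\rangle=\langle x^*,Ab-Aa\rangle$ shows that $T'$ is transversally quasimonotone with selection $\tau'$. If $\tau'(a)$ were zero, $\tau(Aa)$ would be constant on $K$, and $Aa$ would be a strong solution. Thus $\tau'$ is nowhere zero.

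By Lemma 2.1(ii), for each $a\in K'$ the set $\Omega'\cap A^{-1}(D(Aa))$ is nonempty and open, and has the property required in Lemma 2.2. Hence $T'$ is quasimonotone. Since $p,q\in A(K')$, the pair $(p,q)$ is not reversed.

*Case (H2).* Here $T$ is itself upper sign-continuous, and we take $S_x=T$. The function $h(x,y)=\max_{x^*\in T(x)}\langle x^*,y-x\rangle$ is upper semicontinuous in $x$ on each polytope. By Lemma 2.1(ii) and compactness, there are $y_1,\dots,y_n\in K$ with $\min_ih(x,y_i)<0$ on $[p,q]$. For small $\delta>0$, this inequality persists on

$$N=\{x\in\operatorname{co}\{p,q,y_1,\dots,y_n\}:\ \operatorname{dist}(x,[p,q])<\delta\}.$$

The set $N$ is convex and relatively open in its closure. For $x\in N$ it contains an initial part of each segment $[x,y_i]$, so $S_{str}(T,N)=\emptyset$.

Restrict all functionals to the finite-dimensional space spanned by $N$. We obtain an upper semicontinuous operator on $N$ with nonempty, convex, compact values. It has a Borel selection by the Kuratowski–Ryll-Nardzewski theorem, so it satisfies (H1) by Lemma 2.1(i). The preceding case applies.

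*Case (H3).* Suppose that $(p,q)$ is reversed. By compactness there is $\delta>0$ such that $T$ is quasimonotone on $K\cap B(z,2\delta)$ for all $z\in[p,q]$. Let $N$ be the convex set of points of $K$ at distance less than $\delta$ from $[p,q]$. The infimum $\ell$ of $\|a-b\|$ over reversed pairs in $N$ is at least $\delta$.

Take such a pair with $\|a-b\|<2\ell$, functionals $a^*,b^*$ as in (2), and put $m=(a+b)/2$. Every $w\in K$ close to $m$ lies in $N$, is at distance less than $\ell$ from $a$ and $b$, and satisfies $\langle a^*,w-a\rangle>0$ and $\langle b^*,w-b\rangle>0$. Neither $(a,w)$ nor $(b,w)$ is reversed, so $\langle w^*,m-w\rangle\le0$ for all $w^*\in T(w)$. Thus $m\notin\overline{P(m)}$, contrary to Lemma 2.1(ii). □

The midpoint argument used here and in Step 4 adapts the proof of Proposition 2.1 of Ref. 1. In the proof of the existence theorem we combine our alternative with Browder's partition of unity argument (Ref. 12). The final use of coercivity follows Ref. 1.

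**Theorem 2.1** Let $K$ be a convex subset of the Banach space $X$ and let $T:K\to2^{X^*}$. Suppose that there are $0<\rho<\rho'$ such that $C=K\cap\overline B(0,\rho')$ is nonempty and weakly compact, and

$$\forall\,x\in K\setminus\overline B(0,\rho),\ \exists\,y\in K:\quad\|y\|<\|x\|\ \text{ and }\ \forall\,x^*\in T(x),\ \langle x^*,x-y\rangle\ge0.\tag{7}$$

Then $S_{str}(T,K)\ne\emptyset$ in each of the following cases:

(i) $T$ is admissible;

(ii) $T$ has convex values, and each point of $K$ has a weakly open convex neighborhood $W$ such that $T$ has an admissible submap on $K\cap W$.

**Proof.** We first show that $S_{str}(T,C)\ne\emptyset$. Suppose the contrary.

In case (ii), cover $C$ by finitely many of the given neighborhoods $W_i$, each meeting $C$, and let $T_i$ be the corresponding submaps, restricted to $C\cap W_i$. Choose weakly compact sets $C_i\subseteq C\cap W_i$ that still cover $C$. In case (i), use a single index, with $W_1=X$, $C_1=C$ and $T_1=T|_C$.

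A local minimizer of a linear functional on a convex set is a global one, so $S_{str}(T_i,C\cap W_i)=\emptyset$. By Proposition 2.1, each $T_i$ is quasimonotone. Write $P_i$ and $S_x^i$ for the sets $P$ and the submaps $S_x$ associated with $T_i$.

Fix $x\in C$ and let $I(x)=\{i:x\in C_i\}$. The set

$$H=\operatorname{co}\bigcup_{i\in I(x)}S_x^i(x)$$

is w\*-compact and, in both cases, contained in $T(x)$. By the minimax theorem there is $y\in C$ with $\max_{x^*\in H}\langle x^*,y-x\rangle<0$. Moving $y$ toward $x$, we may assume that $y\in W_i$ for all $i\in I(x)$.

By Lemma 2.1(ii), each set $P_i(x)\,\cap\,]x,y]$, $i\in I(x)$, accumulates at $x$. We can therefore choose $g(x)\in\,]x,y]$ and points $a_i,b_i\in P_i(x)$ such that $g(x)\in[a_i,b_i]$ for all $i\in I(x)$. Take $a_i^*\in T_i(a_i)$ and $b_i^*\in T_i(b_i)$ with $\langle a_i^*,x-a_i\rangle>0$ and $\langle b_i^*,x-b_i\rangle>0$.

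Let $U_x$ be the set of points $z\in C$ that belong to no $C_i$ with $i\notin I(x)$ and satisfy

$$z\in W_i,\qquad\langle a_i^*,z-a_i\rangle>0,\qquad\langle b_i^*,z-b_i\rangle>0\qquad\text{for all }i\in I(x).$$

This is a weakly open neighborhood of $x$ in $C$. Quasimonotonicity of the operators $T_i$ gives

$$\forall\,z\in U_x,\ \forall\,i\in I(x),\ \forall\,z^*\in T_i(z),\quad\langle z^*,z-g(x)\rangle\ge0.\tag{8}$$

Take a finite subcover $(U_{x_j})$ of $C$ and a subordinate weakly continuous partition of unity $(\alpha_j)$. Brouwer's theorem, applied on the convex hull of the points $g(x_j)$, yields a point

$$z_0=\sum_j\alpha_j(z_0)\,g(x_j).$$

Choose $i\in I(z_0)$. If $\alpha_j(z_0)>0$, then $z_0\in U_{x_j}$, and hence $i\in I(x_j)$. Averaging (8) over these indices $j$, we obtain $\langle z^*,z-z_0\rangle\ge0$ for all $z\in C$ near $z_0$ and all $z^*\in T_i(z)$. Thus $z_0\notin\overline{P_i(z_0)}$, contrary to Lemma 2.1(ii).

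Consequently there are $x_0\in C$ and $x_0^*\in T(x_0)$ such that $x_0$ minimizes $x_0^*$ on $C$. There is also $y_0\in K$ with $\|y_0\|<\rho'$ and $\langle x_0^*,y_0-x_0\rangle\le0$: take $y_0=x_0$ if $\|x_0\|<\rho'$, and use (7) otherwise. Then $y_0$ minimizes $x_0^*$ on $C$, which is a neighborhood of $y_0$ in $K$, and so it minimizes $x_0^*$ on $K$. Since $x_0^*$ has the same value at $x_0$ and $y_0$, we conclude that $x_0\in S_{str}(T,K)$. □

Together with Lemma 2.1(i), the theorem gives the result announced in the introduction.

**Corollary 2.1** Let $K$ and $T$ satisfy the convexity, compactness and coercivity assumptions of Theorem 2.1, with $K$ separable. If $T$ is locally upper sign-continuous, is locally quasimonotone along lines and has a Borel selection, then $S_{str}(T,K)\ne\emptyset$.

Every quasimonotone operator satisfies (H3), so case (i) contains Theorem 2.1 of Ref. 1. For the other admissible operators we can also locate solutions. If $K$ is closed, Proposition 2.1 applies to thin convex neighborhoods of a segment, and shows that $[p,q]$ meets the closure of $S_{str}(T,K)$ whenever $(p,q)$ is reversed.

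Case (ii) covers operators that have no quasimonotone selection at all. Let $K$ be weakly compact, let $M:K\to X^*$ be monotone and hemicontinuous, and let $F:K\to X^*$ be weak-to-norm continuous. For $\varepsilon>0$, the operator $T=M+F+\overline B(0,\varepsilon)$ contains the monotone submap $M+F(x)$ on a weak neighborhood of $x$. Taking $X=\mathbb R^n$ and $M=0$, and letting $\varepsilon\to0$, we recover the Hartman–Stampacchia theorem for arbitrary continuous maps (Ref. 13).

## 3 Examples

The first example shows that the condition along lines is strictly weaker than local quasimonotonicity.

**Example 3.1** In $\mathbb R^2$ let

$$G_1=\{(s,t):s>0,\ 3s^2<t<4s^2\},\qquad G_2=\{(s,t):s>0,\ s^2<t<2s^2\}.$$

Put $T=(1,0)$ on $G_1$, $T=(-1,0)$ on $G_2$ and $T=0$ elsewhere. Since $G_1$ and $G_2$ are open, $T$ is Borel and upper sign-continuous. Their closures meet only at the origin, and each line through the origin avoids both sets near the origin. Hence $T$ is locally quasimonotone along lines. However, horizontal lines carry reversed pairs arbitrarily close to the origin. On $K=[-1,1]^2$, condition (H1) holds, while (H2) and (H3) fail.

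In the remaining examples, $K$ is the closed unit ball of a Hilbert space, so the compactness and coercivity assumptions hold. A nonzero $x^*$ satisfies (1) only if $x=-x^*/\|x^*\|$. We begin by showing that Corollary 2.1 is false without the Borel selection. The construction imitates the classical nontangential extension of Baire one functions.

**Example 3.2** Let $X=\ell^2$ and fix a Hamel basis. For a finite subset $A$ of the basis, let $F_A$ be its span and $n_A$ a unit vector orthogonal to $F_A$. Let $O_A$ be the set of points of $F_A$ whose coordinates in $A$ are all nonzero, and put $E_A=F_A\setminus O_A$.

We define a single-valued $T$ by induction on the size of $A$, so that $F_A$ is a countable union of compact sets on each of which $T$ is constant. Start with $T(0)=n_\emptyset$. Suppose that $E_A=\bigcup_kC_k$, with $C_k$ nonempty and compact and $T=c_k$ on $C_k$. Put $d=\operatorname{dist}(\cdot,E_A)$ and

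$$G_k=\Big\{u\in O_A\setminus\{-c_k\}:\ \operatorname{dist}(u,C_k)<\sqrt{d(u)},\ \ \operatorname{dist}(u,C_j)>2\sqrt{d(u)}\ \text{ for }j<k\Big\}.$$

These sets are open in $F_A$, and their closures in $O_A$ are pairwise disjoint. They are also locally finite in $O_A$. Indeed, $d<1$ on each of them, and if $0<d(u)\le1$, then $\operatorname{dist}(\cdot,C_j)<2\sqrt d$ near $u$ for some $j$, which excludes all $k>j$.

Put $T=c_k$ on $G_k$ and $T=n_A$ on the rest of $O_A$. The induction hypothesis is preserved. We have $\|T(x)\|=1$ and $T(x)\ne-x$ for all $x$, so $S_{str}(T,K)=\emptyset$.

Now let $L$ be a line with direction $v$, let $A$ be minimal with $L\subseteq F_A$, and let $x\in L$. Suppose that $x\in E_A$. No coordinate in $A$ vanishes identically on $L$, so $d(x+tv)$ lies between two positive multiples of $|t|$ for small $t$. Hence $x+tv\in G_k$ for small $t\ne0$, where $k$ is the first index with $x\in C_k$. Thus $T$ is constant on $L$ near $x$. The same is true if $x$ lies in some $G_k$.

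At every other $x\in L$ we have $\langle T(x),v\rangle=0$, and $\langle T(\cdot),v\rangle$ takes at most one nonzero value on $L$ near $x$. Therefore $T$ is upper sign-continuous and locally quasimonotone along lines.

Under the continuum hypothesis the same failure occurs in $\mathbb R^3$. We use a transfinite construction in the manner of Sierpiński and Davies (see Ref. 14).

**Example 3.3** Assume the continuum hypothesis. Write $\mathbb R^3$ as a continuous increasing union of sets $Q_\alpha$, $\alpha<\omega_1$, where $Q_0=\emptyset$ and each later $Q_\alpha$ is the cube of a countable subfield of $\mathbb R$. Let $\mathcal L_\alpha$ consist of the lines through two points of $Q_\alpha$. Two such lines can meet only in $Q_\alpha$, and $Q_\alpha$ is dense in each of them.

Suppose that $T$ is defined on $Q_\alpha$. Call the lines of $\mathcal L_\alpha$ old and those of $\mathcal L_{\alpha+1}\setminus\mathcal L_\alpha$ new. List the new lines and the points of $Q_{\alpha+1}\setminus Q_\alpha$ in one sequence, and treat them in turn as follows.

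(a) A point that has no value yet receives a nonzero value orthogonal to all old lines and all previously treated new lines through it.

(b) For a line $L$, first apply (a) to its intersections with the previously treated new lines. Only finitely many points of $L$ now have values. Around each one at which $T$ is not orthogonal to $L$, choose an open interval of $L$ containing no other such valued point, whether orthogonal or not. Make the closures of these intervals disjoint. Give each remaining point of $Q_{\alpha+1}$ in an interval a value that is orthogonal to the old line through it, if there is one, and whose component along $L$ has the same strict sign as at the center.

A point without a value always lies on at most one old line and at most one treated new line. Both rules can therefore be carried out. Each leaves at least two directions available, so we can ensure that $T(x)$ is never a negative multiple of $x$. Taking unions at limit stages, we obtain $T$ on $\mathbb R^3$ with $S_{str}(T,K)=\emptyset$.

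On every line, the component of $T$ along the line vanishes outside finitely many open intervals with disjoint closures. In each interval it does not change sign and is nonzero on a dense set. Thus $T$ is upper sign-continuous and locally quasimonotone along lines.

Separability cannot be deleted from (H1) either.

**Example 3.4** Let $X=\ell^2(\omega_1)$, and let $r(x)$ be the least ordinal exceeding every $\gamma$ with $x_\gamma\ne0$. Put

$$\tau(x)=e_{r(x)},\qquad T(x)=\tau(x)+\{h:\ |h_\gamma|\le|x_\gamma|\text{ for all }\gamma\}.$$

The values are convex and compact. Every element of $T(x)$ has coordinate $1$ at $r(x)$, whereas $x_{r(x)}=0$. Hence $S_{str}(T,K)=\emptyset$.

The function $x\mapsto\langle\tau(x),y-x\rangle=y_{r(x)}$ is Borel, because $y$ has countable support and the sets $\{r\le\gamma\}$ are closed. On a line with direction $v$, all but countably many points $z$ have support containing that of $v$, and then $\langle\tau(z),v\rangle=0$. So $T$ is transversally quasimonotone.

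Finally, suppose that all elements of $T(x)$ are negative at $v$. Then $v_\gamma<0$ for $\gamma=r(x)$. For $w=x+tv\in K$ with $t>0$, we have $w_\gamma\ne0$ and $v_{r(w)}=0$. The element $\tau(w)+|w_\gamma|e_\gamma$ of $T(w)$ is therefore negative at $v$. Thus $T$ is upper sign-continuous.

This example concerns condition (3). We do not know whether separability is needed in Corollary 2.1. Our last example shows that norm neighborhoods cannot replace weak ones in Theorem 2.1(ii).

**Example 3.5** In $\ell^2$, Kakutani's map $f(x)=(\sqrt{1-\|x\|^2},x_1,x_2,\dots)$ sends $K$ continuously into itself and has no fixed point. Put $g(x)=x-f(x)$ and $T(x)=\overline B(g(x),\|g(x)\|/2)$. The constant $g(x)$ is an admissible submap of $T$ on a norm neighborhood of $x$. Nevertheless, every $x^*\in T(x)$ satisfies $\langle x^*,f(x)-x\rangle\le-\|g(x)\|^2/2<0$, so there is no solution.
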